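\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\meanv}[1]{\left\langle#1\right\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Learning the patterns of a weakly coupled Restricted Boltzmann Machine:\\
polynomial time below $\sqrt N$ Gaussian hidden units, a low-degree barrier above}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider a teacher Restricted Boltzmann Machine with $N$ Boolean visible units, $P$ Gaussian hidden units and random Boolean weights, at inverse temperature $\beta<1$, and ask when a student can find its individual patterns. From $\gamma N$ samples, with $\gamma$ above the single-pattern threshold $(1/\beta-1)^2$, we recover the patterns with an average overlap arbitrarily close to that of single-pattern principal component analysis. This is possible for $P\le N^{1-\eps}$, and takes polynomial time for $P\le N^{1/2-\eps}$. For $N^{1/2+\eps}\le P\le N^{1-\eps}$ we prove that every estimator of polynomial degree at most $N^{\eps/60}$, normalized in eighth moment, has vanishing overlap with every pattern. This holds even if it is given $\exp(N^{\eps/60})$ samples, or the exact coupling matrix. The exponent $1/2$ comes from a cancellation in the small-correlation expansion of the dual Hopfield model.
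\end{abstract}

\maketitle

Unsupervised learning has two goals: to reproduce the distribution of the data, and to identify the features that generate it. With one feature there is little difference between them. With many features, a learner may find the space they span and still be unable to separate one from another. Only the second achievement gives hidden units that can be interpreted, so it is natural to ask how much data and how much computation it requires.

Restricted Boltzmann Machines ({\em RBM}) \cite{smole} offer a precise version of this question, the teacher-student problem of Barra, Genovese, Sollich and Tantari \cite{BGST}. We work throughout with the priors they used to test its dependence on the number of features. The teacher has visible units $\sigma\in\{\pm1\}^N$, hidden units $h\in\R^P$ and a uniformly random weight matrix $\xi\in\{\pm1\}^{N\times P}$, whose columns $\xi^\mu$ are the \textit{patterns}. The joint density is proportional to $\exp(-|h|^2/2+\sqrt{\beta/N}\,\sigma^\top\xi h)$, and its visible marginal is the Hopfield model \cite{hopfield}
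\begin{equation}\label{eq:model}
\mathbb P(\sigma|\xi)=\frac{e^{\beta\cE(\sigma)/2}}{2^NZ(\xi)},\qquad
\cE(\sigma)=\frac{\sigma^\top G\sigma}{N},\qquad G=\xi\xi^\top .
\end{equation}
The student receives the matrix $X\in\{\pm1\}^{N\times M}$ whose columns are $M$ independent samples from (\ref{eq:model}). The patterns are \textit{weak}, $0<\beta<1$, so that no single sample reveals one of them.

For $P=1$ the posterior is a \textit{dual} Hopfield model in which the samples act as patterns. Its spin glass line places the onset of learning at $M=\gamma_cN$ \cite{BGST,alemanno}, where
\begin{equation}
\gamma_c=(1/\beta-1)^2 ,
\end{equation}
and principal component analysis (PCA) reaches the same threshold \cite{CMS}. It was conjectured in \cite{BGST} that the threshold does not depend on $P$ as long as $P\ll N$, and the analysis of $P$ growing with $N$ was left open. Replica computations support the conjecture for $P=2$ \cite{HWH} and for every fixed $P$ \cite{TTT,thesis}. Rigorous results are available for a fixed number of hidden units trained on spiked covariance data \cite{XKZ}, and for the mutual information of the related spiked Wigner model at slowly growing rank \cite{BKR}.

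We show here that the range $P\ll N$ contains two regimes, which differ in the computation needed to separate the patterns.

\begin{theorem}\label{th:easy}
Fix $\beta\in(0,1)$, $\gamma>\gamma_c$ and $\eps,\eta>0$. Let $M=\lfloor\gamma N\rfloor$ and $1\le P\le N^{1-\eps}$. There is a randomized algorithm which, given $\beta$, $P$ and $X$, returns unit vectors $v^1,\dots,v^P\in\R^N$ such that, with probability tending to one,
\begin{equation}\label{eq:easy}
\max_{\pi}\frac1P\sum_{\mu=1}^P\frac{|\xi^\mu\cdot v^{\pi(\mu)}|}{\sqrt N}\ \ge\ \sqrt{\frac{\gamma-\gamma_c}{\gamma+\sqrt{\gamma_c}}}-\eta ,
\end{equation}
where $\pi$ ranges over permutations. It runs in time $e^{O(P)}N^{O(1)}$, and in time $N^{O(1)}$ if $P\le N^{1/2-\eps}$.
\end{theorem}

The square root in (\ref{eq:easy}) is the overlap of PCA for a single pattern. Time is counted in real arithmetic, and the exponents depend on the fixed parameters.

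For the converse we use polynomial estimators. Polynomials of logarithmic degree are the standard model for spectral and message passing methods in the theory of computational barriers \cite{SW}, and we allow a degree that is a power of $N$. For distinct $i,j,k,l$ define
\begin{equation}
T_{ijkl}=\sum_{\mu=1}^P\xi_i^\mu\xi_j^\mu\xi_k^\mu\xi_l^\mu,\qquad
\bar T_{ijkl}=\frac{G_{ij}G_{kl}+G_{ik}G_{jl}+G_{il}G_{jk}}{P+2}.
\end{equation}
The tensor $T$ records the individual patterns, without regard to their order or signs. Its average over all rotations $\xi\mapsto\xi O$ of the hidden layer is $\bar T$. The entries of $T-\bar T$ are of order $\sqrt P$.

\begin{theorem}\label{th:hard}
Fix $\beta\in(0,1)$ and $\eps\in(0,1/4]$, and put $\kappa=\eps/60$. There is a constant $C$ such that the following holds for $N$ large, $N^{1/2+\eps}\le P\le N^{1-\eps}$ and $M\le\exp(N^\kappa)$. Every polynomial $f$ of degree at most $4N^\kappa$ in the entries of $X$ satisfies, for distinct $i,j,k,l$,
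\begin{equation}\label{eq:tensor}
\big|\E\, f\,(T_{ijkl}-\bar T_{ijkl})\big|\le C\,\frac{\sqrt N}{P}\,(\E f^2)^{1/2}.
\end{equation}
Every vector $v\in\R^N$ whose coordinates are polynomials of degree at most $N^\kappa$ in the entries of $X$ satisfies
\begin{equation}\label{eq:hard}
\E\sum_{\mu=1}^P\Big(\frac{\xi^\mu\cdot v}{\sqrt N}\Big)^4\le C\,\frac{\sqrt N}{P}\,(\E|v|^8)^{1/2}.
\end{equation}
Both bounds also hold for polynomials in the entries of $G$, and then for all $N^{1/2+\eps}\le P\le N$. The coefficients may be random, provided they are independent of $(\xi,X)$.
\end{theorem}

Thus, in this range of $P$, a low-degree student with $\E|v|^8\le1$ cannot find even one pattern of its own choosing. By Theorem~\ref{th:easy} the information is already present in $\gamma N$ samples, for any $\gamma>\gamma_c$. Theorem~\ref{th:hard} is unconditional, but it concerns a class of estimators. It does not exclude every polynomial-time algorithm, and lattice methods are known to beat low-degree bounds in some noiseless problems \cite{ZSWB}.

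The scale $\sqrt N$ has appeared in neighboring problems. A noiseless Boolean Gram matrix can be factorized by semidefinite programming up to rank of order $\sqrt N$ \cite{KT}, and the reconstruction of memories from noisy couplings has been studied by message passing \cite{GKZB}. Low-degree thresholds with the same exponent are known for one vector planted in a Gaussian subspace \cite{MW}, and for independent component analysis in the worst case over source distributions \cite{AY}. Our problem has no Gaussian background. Each pattern is hidden only by the other patterns, and the data come from a Gibbs measure whose normalization depends on all of them. For the lower bound we use the orthogonal expansion method of \cite{SW,Wein,SohnWein}. The new steps are to read the required certificate off the inverse Ising problem, and to carry it through the factor $1/Z(\xi)$ by means of the dual Hopfield model.

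We begin with some facts used in both proofs. We write $\alpha=P/N$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\|\cdot\|_p$ for the $L^p$ norm, and $\meanv\cdot$ for the teacher's Gibbs average. Constants $C,c>0$ depend only on the fixed parameters, and $N$ is large. Standard sub-Gaussian estimates, including net arguments and the Hanson--Wright inequality, are taken from \cite{Ver}.

If $s$ is uniform on a cube and $B$ is positive semidefinite with $\|B\|<1$, Gaussian linearization and $\cosh x\le e^{x^2/2}$ give
\begin{equation}\label{eq:dom}
\E_s\, e^{s^\top Bs/2}\le\det(I-B)^{-1/2}.
\end{equation}
Fix $\lambda>1$ with $\beta\lambda^2<1$, and let $\cG$ be the set of real $N\times P$ matrices with $\|\xi\|^2\le\lambda N$. Since $\alpha\to0$, we have $\mathbb P(\xi\notin\cG)\le2e^{-cN}$. Let $A=\sqrt{\beta/N}\,\xi$, with rows $A_i$. The hidden marginal is proportional to $\exp(-|h|^2/2+\sum_i\log\cosh A_i\cdot h)$, and given $h$ the $\sigma_i$ are independent with means $\tanh A_i\cdot h$. On $\cG$ this marginal is even and $(1-\beta\lambda)$-strongly log-concave, as in \cite{BB}. It therefore satisfies the Poincar\'e inequality and Gaussian concentration for Lipschitz functions, with dimension-free constants \cite{Ledoux}. Applying concentration to $u\cdot h$, and to $u\cdot\tanh(Ah)$ together with Hoeffding's lemma, gives for vectors $u$ of the appropriate dimension
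\begin{equation}\label{eq:subg}
\meanv{e^{u\cdot h}}\le e^{C|u|^2},\qquad \meanv{e^{u\cdot\sigma}}\le e^{C|u|^2}\qquad(\xi\in\cG).
\end{equation}

\bigskip

We first prove Theorem~\ref{th:easy}. In this part $o(1)$ means convergence to zero in probability, in operator norm for matrices unless stated otherwise. The student splits the visible units into a set $I_1$ of size $N_1=\lceil(1-\zeta)N\rceil$ and its complement $I_2$, of size $N_2$. The first set serves to find the span of the patterns, and the second to find the right basis in it. Subscripts $1,2$ on matrices denote the corresponding blocks of rows. Put
\[
\vartheta=\frac{(1-\zeta)\beta}{1-\beta},\qquad \gamma_1=\frac\gamma{1-\zeta},\qquad
q_1=\sqrt{\frac{\gamma_1\vartheta^2-1}{\gamma_1\vartheta^2+\vartheta}},\qquad
q_2=\sqrt{\frac{\gamma_1\vartheta^2-1}{\gamma_1\vartheta^2+\gamma_1\vartheta}} .
\]
The constant $\zeta>0$ is chosen so small that $\gamma_1\vartheta^2>1$ and $\sqrt{1-\zeta}\,q_1$ is within $\eta/2$ of the square root in (\ref{eq:easy}).

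Let $H$ be the $M\times P$ matrix whose rows $h^b$ are the hidden vectors that generated the samples, and set $\hat\xi=\xi_1/\sqrt{N_1}$ and $\hat H=\sqrt{(1-\beta)/M}\,H$. Let $U\in\R^{N_1\times P}$ and $V\in\R^{M\times P}$ contain the top $P$ left and right singular vectors of $X_1$.

\begin{lemma}\label{lem:pca}
There is a random orthogonal $P\times P$ matrix $O$ such that $U^\top\hat\xi=q_1O+o(1)$ and $V^\top\hat H=q_2O+o(1)$. The rows of $V$ satisfy $\max_b|V_b|=o(1)$.
\end{lemma}

\begin{proof}
Let $\chi(x)=\tanh x-x$, acting entrywise. For a unit vector $u$, the Poincar\'e inequality and (\ref{eq:subg}) give $\meanv{(u\cdot\chi(Ah))^2}\le C\max_i\meanv{(A_i\cdot h)^4}\le C\alpha^2$ on $\cG$. Integration by parts gives $(I-A^\top A)\meanv{hh^\top}=I+A^\top\meanv{\chi(Ah)h^\top}$. Since $A^\top A=\beta I+o(1)$, we get $\meanv{hh^\top}=(1-\beta)^{-1}I+o(1)$.

By (\ref{eq:subg}), with probability tending to one all $|A_i\cdot h^b|$ are at most $\phi=C\sqrt{\alpha\log N}$. If we clip its argument to $[-\phi,\phi]$, the function $\chi$ is odd and $\phi^2$-Lipschitz. Given $\xi$, the clipped version of $\chi(AH^\top)$ then has independent centered columns with sub-Gaussian constant $C\phi^2$. Hence $\|\chi(AH^\top)\|=o(\sqrt N)$.

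Put $t_{ib}=\tanh A_i\cdot h^b$. With independent uniform variables $\omega_{ib}$ on $[-1,1]$, realize the data as $X_{ib}=\operatorname{sign}(t_{ib}-\omega_{ib})$, and let $W_{ib}=\operatorname{sign}(-\omega_{ib})$. Then $W$ is a uniform sign matrix independent of $(\xi,H)$. Given $(\xi,H)$, the entries of $X-W-t$ are independent and centered, with second and fourth moments at most $C\phi$. By Lata{\l}a's bound \cite{Latala} its expected norm is at most $C\phi^{1/4}\sqrt N$. Therefore
\begin{equation}\label{eq:lin}
X=AH^\top+W+o(\sqrt N),\qquad X_1/\sqrt M=\sqrt\vartheta\,\hat\xi\hat H^\top+W_1/\sqrt M+o(1).
\end{equation}

Let $\mathcal X$ and $\mathcal W$ be the symmetric dilations of $X_1/\sqrt M$ and $W_1/\sqrt M$, and let $\mathcal D=\operatorname{diag}(\hat\xi,\hat H)$. For a unit vector $u$, the coordinates of $\xi_1u$ are independent and sub-Gaussian, and so are those of $Hu$ given $\xi\in\cG$. The Hanson--Wright and Hoeffding inequalities, on nets of size $e^{O(P)}=e^{o(N)}$, give for each fixed $k\ge0$
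\[
\mathcal D^\top\mathcal W^k\mathcal D=\operatorname{diag}(m_k,m_k')\otimes I_P+o(1),\qquad
\max_j|\mathcal D^\top\mathcal W^ke_j|=o(1).
\]
Here $m_k,m'_k$ are the limiting normalized traces of the diagonal blocks of $\mathcal W^k$, given by the Marchenko--Pastur law. Expanding a polynomial $p(\mathcal X)$ by means of (\ref{eq:lin}), we obtain
\begin{equation}\label{eq:moments}
\mathcal D^\top p(\mathcal X)\mathcal D=m(p)\otimes I_P+o(1),\qquad
\max_j|p(\mathcal X)_{jj}-p(\mathcal W)_{jj}|=o(1),
\end{equation}
where the $2\times2$ matrix $m(p)$ is the same as for a single random spike of size $\sqrt\vartheta$ in Gaussian noise. By polynomial approximation (\ref{eq:moments}) extends to continuous $p$.

In that rank-one model, since $\gamma_1\vartheta^2>1$, exactly one singular value separates from the noise edge $1+\gamma_1^{-1/2}$. It tends to some $x_*$ above the edge, and its singular vectors have limiting overlaps $q_1,q_2$ with the spike \cite{BGN}. Fix $x_0$ between the edge and $x_*$. Choose continuous $p_-\le\mathbf 1_{(x_0,\infty)}\le p_+$ that equal $1$ at $x_*$ and vanish up to a point beyond the edge. Then $m(p_\pm)=\frac12(q_1,q_2)^\top(q_1,q_2)$, so the projector $\Pi=\mathbf 1_{(x_0,\infty)}(\mathcal X)$ satisfies
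\[
\mathcal D^\top\Pi\mathcal D=\tfrac12(q_1,q_2)^\top(q_1,q_2)\otimes I_P+o(1).
\]
Its rank is at least $P$ by this formula, and at most $P$ by (\ref{eq:lin}) and Weyl's inequality. Hence $\Pi=\frac12\binom UV\binom UV^{\!\top}$. It follows that $U^\top\hat\xi/q_1$ and $V^\top\hat H/q_2$ are asymptotically orthogonal matrices and asymptotically equal. Finally $p_+(\mathcal W)=0$ with probability tending to one, so (\ref{eq:moments}) gives $\max_j\Pi_{jj}=o(1)$.
\end{proof}

PCA thus finds the same fraction of the span for every $P\le N^{1-\eps}$. It remains to find the columns $o_\mu$ of $O$. For this the student uses the rows $y_i\in\R^P$, $i\in I_2$, of $X_2V$. By (\ref{eq:lin}) and Lemma~\ref{lem:pca},
\begin{equation}\label{eq:y}
X_2V=\xi_2B^\top+W_2V+o(\sqrt N),\qquad B=\sqrt{\beta/N}\,V^\top H=aO+o(1),
\end{equation}
where $a=q_2\sqrt{\gamma\beta/(1-\beta)}$ and $W_2$ is independent of $(\xi,H,X_1)$. A good candidate for $o_\mu$ is easy to recognize.

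\begin{lemma}\label{lem:test}
For every $\rho\in(0,1/10]$ there are $\rho'>0$ and a polynomial-time test with the following property. With probability tending to one, it accepts all unit vectors within distance $\rho'$ of some $\pm o_\mu$, and only unit vectors within distance $\rho$ of some $\pm o_\mu$.
\end{lemma}

\begin{proof}
We claim that, uniformly over unit vectors $u$,
\begin{equation}\label{eq:contrast}
\frac{e^{1/(2a^2)}}{N_2}\sum_{i\in I_2}\cos\frac{u\cdot y_i}a=\prod_{\mu=1}^P\cos(u\cdot o_\mu)+o(1).
\end{equation}
By (\ref{eq:y}) we may replace $X_2V$ by $a\xi_2O^\top+W_2V$. The average is then $O(1)$-Lipschitz in $u$. By Hoeffding's inequality on a net it is uniformly close to its expectation over $W_2$, which is
\[
\prod_{b=1}^M\cos\frac{(Vu)_b}a\ \cdot\ \frac1{N_2}\sum_{i\in I_2}\cos(\xi_2O^\top u)_i .
\]
The first factor is $e^{-1/(2a^2)}+o(1)$, because $|Vu|=1$ and $\max_b|V_b|=o(1)$. The same net argument, applied to $\xi_2$, shows that $N_2^{-1}\sum_i\cos(\xi_2x)_i=\prod_\mu\cos x_\mu+o(1)$ uniformly over all unit $x$. This proves (\ref{eq:contrast}).

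Let $s=\max_\mu|u\cdot o_\mu|$, so that $u$ is at distance $\sqrt{2-2s}$ from the nearest $\pm o_\mu$. The function $(\cos s)^{1/s^2}$ is strictly decreasing on $(0,1]$, so the product in (\ref{eq:contrast}) lies between $(\cos s)^{1/s^2}$ and $\cos s$. It suffices to accept $u$ when the left side of (\ref{eq:contrast}) is below a constant slightly larger than $\cos1$.
\end{proof}

The only expensive step is to produce candidates, and this is where $\sqrt N$ enters. We use the fourth-order eigenmatrices of independent component analysis \cite{Cardoso}, and round them by random contraction and clipping, following \cite{MSS,SS}.

\begin{lemma}\label{lem:list}
Let $P\le N^{1/2-\eps}$ and $\rho'\in(0,1)$. In polynomial time one can compute a list of unit vectors which, with probability tending to one, contains a point within $\rho'$ of $\pm o_\mu$ for all but $o(P)$ values of $\mu$.
\end{lemma}

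\begin{proof}
Let $\mathcal K$ be the empirical covariance of the matrices $y_iy_i^\top$. It is an operator on symmetric $P\times P$ matrices with the Frobenius inner product. We claim that
\begin{equation}\label{eq:K}
\mathcal K=2(1+a^2)^2\,\mathrm{Id}-2a^4\,\Pi_0+o(1),
\end{equation}
where $\Pi_0$ projects on the span of the $o_\mu o_\mu^\top$. We use Rudelson's inequality \cite{Rudelson}: independent random vectors $w_i$ in dimension at most $N$ satisfy
\begin{equation}\label{eq:rud}
\E\Big\|\sum_i(w_i\otimes w_i-\E\, w_i\otimes w_i)\Big\|\le C\ell+C\sqrt\ell\,\Big\|\sum_i\E\, w_i\otimes w_i\Big\|^{1/2},\qquad \ell=\log N\;\E\max_i|w_i|^2 .
\end{equation}

Write $x_i\in\{\pm1\}^P$ for the rows of $\xi_2$, and condition on $(\xi,H,X_1)$. The $y_i$ are then independent. Their means $m_i$ and covariances $\Sigma_i$ satisfy $|m_i-Bx_i|\le\sqrt M\phi^3$ and $\|\Sigma_i-I\|\le\phi^2$. Put $w_i=y_iy_i^\top-BB^\top-I$. Since $\sqrt{PM}\,\phi^3\le C(P^2/N)\log^{3/2}N\to0$, we have, in Frobenius norm and uniformly in $i$,
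\[
\E w_i=B(x_ix_i^\top-I)B^\top+o(1).
\]
Let $S$ be symmetric with $\|S\|_F=1$, and let $k_{3,b},k_{4,b}$ be the third and fourth cumulants of $X_{ib}$. Then
\[
\operatorname{Var}(y_i^\top Sy_i)=4m_i^\top S\Sigma_iSm_i+2\tr(S\Sigma_i)^2
+4\sum_bk_{3,b}(VSm_i)_b\,V_b^\top SV_b+\sum_bk_{4,b}(V_b^\top SV_b)^2 .
\]
As $\sum_b(V_b^\top SV_b)^2\le\max_b|V_b|^2=o(1)$, this is $(4|Sm_i|^2+2)(1+o(1))$. Its average over $i$ is $4a^2+2+o(1)$, uniformly in $S$.

Next apply (\ref{eq:rud}), unconditionally, to the vectors $x_ix_i^\top-I$, whose squared norm is at most $P^2$. Uniformly in $S$, it gives
\[
\frac1{N_2}\sum_i(\tr S\,\E w_i)^2=2\sum_{\mu\ne\nu}(B^\top SB)_{\mu\nu}^2+o(1)=2a^4\big(1-\|\Pi_0S\|_F^2\big)+o(1).
\]
Adding the two contributions, $N_2^{-1}\sum_i\E\, w_i\otimes w_i$ equals the right side of (\ref{eq:K}). The vectors $y_i-m_i$ are sub-Gaussian, so $\E\max_i\|w_i\|_F^2\le C(P+\log N)^2$, and (\ref{eq:rud}) removes the expectation. Finally the empirical mean of the $w_i$ is $o(1)$ in Frobenius norm. Indeed its total variance is $O(P^2/N)$, and $\|\xi_2^\top\xi_2/N_2-I\|_F=o(1)$. This proves (\ref{eq:K}).

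By (\ref{eq:K}), the eigenspace of the $P$ lowest eigenvalues of $\mathcal K$ has an orthonormal basis $S_1,\dots,S_P$ with $\max_\mu\|S_\mu-o_\mu o_\mu^\top\|_F=o(1)$. The matrix $\sum_\mu S_\mu^2$ does not depend on the basis, so the student can compute it. It differs from $I$ by $o(P)$ in trace norm. Its spectral projector $\Lambda$ on $[0,2]$ therefore has corank $o(P)$, that is, $\sum_\mu|o_\mu-\Lambda o_\mu|^2=o(P)$. Hence $\Lambda S_\mu\Lambda=o_\mu o_\mu^\top+o(1)$ uniformly over all but $o(P)$ indices $\mu$.

The student draws a standard Gaussian element $\sum_\nu g_\nu S_\nu$ of the eigenspace and records the top eigenvector of $\sum_\nu g_\nu\Lambda S_\nu\Lambda$. Fix one of the good indices $\mu$. Since $\sum_\nu(\Lambda S_\nu\Lambda)^2\preceq2I$, the Gaussian matrix series bound \cite{Tropp} gives
\[
\mathbb P\Big(\Big\|\sum_{\nu\ne\mu}g_\nu\Lambda S_\nu\Lambda\Big\|\ge2\sqrt{\log N}\Big)\le\frac{2P}N\le\frac12 .
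\]
Independently, $g_\mu\ge(40/\rho')\sqrt{\log N}$ with probability at least $N^{-C}$. If this happens and the norm above is less than $2\sqrt{\log N}$, the recorded vector is within $\rho'$ of $\pm o_\mu$. So $N^{C+1}$ draws cover all good indices with probability tending to one.
\end{proof}

To finish the proof of Theorem~\ref{th:easy}, take as candidates the list of Lemma~\ref{lem:list} if $P\le N^{1/2-\eps}$, and otherwise a $\rho'$-net of the sphere, of size $e^{O(P)}$. Among the candidates accepted by Lemma~\ref{lem:test}, choose a maximal family with pairwise $|u\cdot u'|\le1/2$. It contains at most one vector near each $\pm o_\mu$, and exactly one for all but $o(P)$ indices. Complete it arbitrarily to $P$ unit vectors. For each of them output $v=Uu$, extended by zero on $I_2$. By Lemma~\ref{lem:pca},
\[
\xi^\mu\cdot v/\sqrt N=\sqrt{1-\zeta}\;q_1\,o_\mu\cdot u+o(1)
\]
uniformly in $\mu$ and $u$. Taking $\rho$ small gives (\ref{eq:easy}). \hfill$\square$

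\bigskip

We now turn to Theorem~\ref{th:hard}. By conditioning and Jensen's inequality we may take the coefficients to be deterministic. We first check that (\ref{eq:tensor}) implies (\ref{eq:hard}) for $P\le N$. Normalize $\E|v|^8=1$, and let $\sum'$ denote a sum over distinct $i,j,k,l$. For numbers $x_i$ with power sums $p_m=\sum_ix_i^m$,
\[
\sum\nolimits'x_ix_jx_kx_l=p_1^4-6p_1^2p_2+3p_2^2+8p_1p_3-6p_4\ \ge\ \tfrac12p_1^4-Cp_2^2 .
\]
Taking $x_i=\xi_i^\mu v_i/\sqrt N$ and summing over $\mu$, the left side of (\ref{eq:hard}) is at most
\[
\frac2{N^2}\sum\nolimits'\E\, v_iv_jv_kv_l\,(T_{ijkl}-\bar T_{ijkl})+\frac2{N^2}\sum\nolimits'\E\, v_iv_jv_kv_l\,\bar T_{ijkl}+\frac{CP}{N^2}.
\]
The first term is at most $C\sqrt N/P$ by (\ref{eq:tensor}), since $\sum'\|v_iv_jv_kv_l\|_2\le N^2$. For the second put $b_{ij}=v_iv_jG_{ij}/N$ if $i\ne j$, and $b_{ii}=0$. Then
\[
\sum\nolimits'b_{ij}b_{kl}\le\Big(\sum_{i,j}b_{ij}\Big)^2+2\sum_{i,j}b_{ij}^2\le|v|^4\big(\|G\|^2/N^2+2\big).
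\]
As $\E\|G\|^4\le CN^4$, the second term is at most $C/P$. This gives (\ref{eq:hard}).

It remains to prove (\ref{eq:tensor}), and by symmetry we take $(i,j,k,l)=(1,2,3,4)$. Consider a general Ising model with spins $s\in\{\pm1\}^N$ and couplings $\theta=(\theta_e)$, indexed by the pairs $e=\{i,j\}$. With $s_S=\prod_{i\in S}s_i$, let
\[
z(\theta)=\E_s\,e^{\sum_e\theta_es_e},\qquad c_S(\theta)=z(\theta)^{-1}\,\E_s\,s_S\,e^{\sum_e\theta_es_e}.
\]
Since $c_e=\theta_e+O(|\theta|^2)$, the pair correlations are analytic coordinates near $\theta=0$. We can therefore expand the four-point function in them, as in the small-correlation expansion of Sessak and Monasson \cite{SM}:
\begin{equation}\label{eq:expansion}
c_{1234}=\sum_\Gamma u_\Gamma\,c^\Gamma,\qquad c^\Gamma=\prod_{e\in\Gamma}c_e .
\end{equation}
Here $\Gamma$ runs over loopless multigraphs on $\{1,\dots,N\}$. We write $|\Gamma|$ for the number of edges, and $\Gamma!$ for the product of the factorials of their multiplicities. The key fact is that vertices of degree two do not occur.

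\begin{lemma}\label{lem:graphs}
If $u_\Gamma\ne0$, the vertices $1,2,3,4$ have odd degree, and every other vertex has degree $0$ or at least $4$. The terms with $|\Gamma|\le2$ are the three perfect matchings of $\{1,2,3,4\}$, each with $u_\Gamma=1$. For $k\ge2$,
\begin{equation}\label{eq:count}
\sum_{|\Gamma|=k}|u_\Gamma|\le(Ck^6)^kN^{\lfloor k/2\rfloor-1},\qquad
\sum_{|\Gamma|=k}u_\Gamma^2\,\Gamma!\le(Ck^{11})^kN^{\lfloor k/2\rfloor-1}.
\end{equation}
\end{lemma}

\begin{proof}
The symmetries $s_i\mapsto-s_i$ force odd degree at $1,2,3,4$ and even degree elsewhere. So only the matchings can occur for $|\Gamma|\le2$. Keeping only $\theta_{12}$ and $\theta_{34}$ gives $c_{1234}=c_{12}c_{34}$, which fixes their coefficient.

Fix $j>4$, and write $\theta_{j\cdot}$ and $c_{j\cdot}$ for the variables on the edges at $j$. Near the origin $\theta_{j\cdot}=0$ is equivalent to $c_{j\cdot}=0$, so $\theta_{j\cdot}=O(|c_{j\cdot}|)$. Summing over $s_j$ adds to the exponent of the other spins the term
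\[
\log\cosh\sum_{i\ne j}\theta_{ij}s_i=\text{const}+\sum_{i<l;\ i,l\ne j}\theta_{ij}\theta_{lj}\,s_is_l+O(|\theta_{j\cdot}|^4).
\]
Up to $O(|c_{j\cdot}|^4)$, the other spins therefore form a pairwise Ising model again. Hence (\ref{eq:expansion}) equals the corresponding series without the spin $j$, plus $O(|c_{j\cdot}|^4)$. This excludes degrees $1,2,3$ at $j$. It also shows that $u_\Gamma$ is unchanged when isolated vertices are deleted.

Thus for $|\Gamma|=k$ we may compute $u_\Gamma$ in a model with at most $2k$ spins and $m\le2k^2$ couplings. For complex $\theta$ with $\sum_e|\theta_e|\le1/10$ we have $|c_S|\le2$, and the Schwarz lemma gives $|c_e-\theta_e|\le C(\sum_{e'}|\theta_{e'}|)^2$. By Cauchy's estimate, $\theta\mapsto(c_e-\theta_e)_e$ is $\frac12$-Lipschitz in the maximum norm on a polydisc of radius $1/(Cm^2)$. By contraction, the inverse of $\theta\mapsto(c_e)_e$ is analytic on the polydisc of half that radius, and $|c_{1234}|\le2$ there. Cauchy's estimate now gives $|u_\Gamma|\le(Ck^4)^k$.

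If $\Gamma$ uses $w$ vertices besides $1,2,3,4$, counting degrees gives $2k\ge4+4w$. So at most $(Ck^2)^kN^{\lfloor k/2\rfloor-1}$ multigraphs with $k$ edges contribute. Together with $\Gamma!\le k^k$ this proves (\ref{eq:count}).
\end{proof}

We next turn the expansion into an identity for the patterns. Set
\[
d=\lfloor4N^\kappa\rfloor,\qquad r=\lceil N^{3\kappa}\rceil,\qquad K=\lceil N^{5\kappa}\rceil .
\]
For $\Gamma$ with edges $e_1,\dots,e_k$, $k\le K$, and with $(P)_k=P(P-1)\cdots(P-k+1)$, define
\[
\psi_\Gamma(\xi)=\frac1{(P)_k}\sum_{\mu_1,\dots,\mu_k\ \mathrm{distinct}}\ \xi^{\mu_1}_{e_1}\cdots\xi^{\mu_k}_{e_k},\qquad \xi^\mu_{\{i,j\}}=\xi_i^\mu\xi_j^\mu .
\]
This is an average of $(P)_k/\Gamma!$ distinct characters of the cube, and different $\Gamma$ use different characters. The $\psi_\Gamma$ are therefore orthogonal, with $|\psi_\Gamma|\le1$ and $\E\psi_\Gamma^2=\Gamma!/(P)_k$. Let
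\[
R=\frac{T_{1234}}P-\sum_{|\Gamma|\le K}u_\Gamma\psi_\Gamma,\qquad R'=\sum_{3\le|\Gamma|\le K}u_\Gamma\psi_\Gamma .
\]
For the matching $\{12,34\}$ we have $\psi_\Gamma=(G_{12}G_{34}-T_{1234})/(P)_2$, and similarly for the other two. Hence
\begin{equation}\label{eq:split}
T_{1234}-\bar T_{1234}=\frac{P(P-1)}{P+2}\,(R+R').
\end{equation}
Since $K^{11}\sqrt N/P\le CN^{55\kappa-\eps}\to0$, (\ref{eq:count}) gives
\begin{equation}\label{eq:small}
\|R'\|_2^2\le\frac C{P^3}+\frac1N\sum_{k=4}^K\Big(\frac{Ck^{11}\sqrt N}P\Big)^k\le\frac{CN}{P^4}.
\end{equation}
This is the origin of the exponent $1/2$: each new vertex can be chosen in $N$ ways, but it requires two new edges, which cost $P^{-2}$. We also have $\|R\|_2\le2$ and $\|R\|_\infty\le N^K$.

If the law of $\xi$ is tilted by $\exp\sum_e\theta_eG_e$, its columns become independent samples of the Ising model $\theta$. Consequently
\begin{equation}\label{eq:identity}
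\E\,R\,e^{\sum_e\theta_eG_e}=\Delta(\theta)\;\E\,e^{\sum_e\theta_eG_e},\qquad
\Delta(\theta)=c_{1234}(\theta)-\sum_{|\Gamma|\le K}u_\Gamma\,c^\Gamma(\theta).
\end{equation}
By (\ref{eq:expansion}), $\Delta(\theta)=O(|\theta|^{K+1})$. Comparing Taylor coefficients, $R$ is orthogonal to every polynomial of degree at most $K$ in the entries of $G$, whose diagonal is constant. With (\ref{eq:split}) and (\ref{eq:small}), this proves Theorem~\ref{th:hard} for polynomials in $G$.

For polynomials in the samples we must show that $R$ is almost orthogonal to the correlation functions of the teacher. These are not polynomials in $G$. We will expand $1/Z(\xi)$ in a finite number of replicas $\sigma^1,\dots,\sigma^n$. They act on each pattern through the couplings
\begin{equation}\label{eq:dual}
\theta_{ij}=\frac\beta N\sum_{a=1}^n\sigma_i^a\sigma_j^a,\qquad\text{since}\qquad
\prod_{a=1}^ne^{\beta\cE(\sigma^a)/2}=e^{\beta nP/2}\,e^{\sum_e\theta_eG_e}.
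\end{equation}
This is the dual Hopfield model of \cite{BGST}. The next lemma shows that the truncated expansion is exponentially accurate for it.

\begin{lemma}\label{lem:dual}
Let $1\le n\le rd$, and suppose that the overlap matrix $Q_{ab}=\sigma^a\cdot\sigma^b/N$ satisfies $\|Q\|\le\lambda$. Then $|\Delta(\theta)|\le\lambda^{-K}$ for the couplings (\ref{eq:dual}).
\end{lemma}

\begin{proof}
Since $\eps\le1/4$, we have $n\le N^{1/50}$ and $K^6\le N^{1/5}$. Let $t$ be complex with $|t|\le\lambda$, let $g$ be standard Gaussian in $\R^n$, and put $x_i=\sqrt{t\beta/N}\sum_a\sigma_i^ag_a$. For $|S|\in\{0,2,4\}$,
\begin{equation}\label{eq:HS}
e^{t\beta n/2}\,\E_s\,s_S\,e^{t\sum_e\theta_es_e}=\E_g\prod_{i\in S}\sinh x_i\prod_{i\notin S}\cosh x_i=\E_g\,e^{t\beta g^\top Qg/2}\,\Psi_S(g),
\end{equation}
where $\Psi_S=e^{-\sum_ix_i^2/2}\prod_{i\in S}\sinh x_i\prod_{i\notin S}\cosh x_i$ is an entire function of $g$.

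For complex $g$ with $|g|\le\varrho=N^{1/4}/\sqrt n$ we have $|x_i|\le N^{-1/4}$. As $e^{-x^2/2}\cosh x=1+O(x^4)$, this gives $|\Psi_S|\le CN^{-|S|/4}$ there. By Cauchy's estimate, the homogeneous part of degree $m$ satisfies $|\Psi_{S,m}(g)|\le CN^{-|S|/4}(|g|/\varrho)^m$ for all complex $g$. It vanishes for $m<|S|$, and $\Psi_{\emptyset,0}=1$.

Put $D_t=(I-t\beta Q)^{-1/2}$, so that $\|D_t\|\le C$ and $|\det D_t|\ge2^{-n/2}$. By analytic continuation from real $t$, every polynomial $p$ satisfies $\E_g\,e^{t\beta g^\top Qg/2}p(g)=\det D_t\;\E_g\,p(D_tg)$. Since $\E|g|^m\le(n+m)^{m/2}$, a term of degree $m<10n$ contributes to (\ref{eq:HS}) at most $C|\det D_t|\,N^{-|S|/4}N^{-m/5}$.

After these terms are subtracted, the integrand is at most $Ce^{\beta\lambda^2|g|^2/2}(2|g|/\varrho)^{10n}$ in modulus for real $g$. For $|g|\le\varrho/2$ this follows from the Taylor series. For $|g|>\varrho/2$ we bound the Taylor polynomial directly, and use $|\sinh x|,|\cosh x|\le e^{|x|^2/2}$ for the full integrand. The remainder therefore contributes at most $C^nN^{-2n}\le|\det D_t|/N$.

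It follows that (\ref{eq:HS}) equals $(1+o(1))\det D_t$ for $S=\emptyset$, so $z(t\theta)\ne0$. It also follows that $|c_S(t\theta)|\le CN^{-9/10}$ for $|S|=2,4$. Thus $\Delta(t\theta)$ is analytic on $|t|\le\lambda$, and by (\ref{eq:count})
\[
|\Delta(t\theta)|\le CN^{-9/10}+\sum_{k=2}^K(CK^6N^{-2/5})^k\le1 .
\]
It vanishes to order $K+1$ at $t=0$, and the Schwarz lemma at $t=1$ concludes the proof.
\end{proof}

\begin{lemma}\label{lem:orth}
Let $F(\xi)=\prod_{b=1}^{d'}\meanv{\sigma_{S_b}}$, with $d'\le d$ and arbitrary sets $S_b$. Then $|\E RF|\le e^{-cN^{3\kappa}}$.
\end{lemma}

\begin{proof}
Choose a constant $L$ such that $(1-\beta\lambda^2)^{-1/2}e^{-\beta(\lambda-1)L/2}\le e^{-2}$. With $\sigma$ uniform on the cube, define
\[
Y_S=(1-\beta)^{P/2}\,\E_\sigma\,\sigma_S\,e^{\beta\cE(\sigma)/2}\,\mathbf 1\{\cE(\sigma)\le LP\},\qquad Y=Y_\emptyset .
\]

We first show that for $n\le rd$ and any sets $S_1,\dots,S_n$,
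\begin{equation}\label{eq:replica}
\Big|\E\,R\prod_{a=1}^nY_{S_a}\Big|\le5\lambda^{-K}.
\end{equation}
For $n=0$ this holds because $\E R=0$. Otherwise write the product as an average over independent uniform $\sigma^1,\dots,\sigma^n$. If $\|Q\|>\lambda$, some off-diagonal overlap exceeds $(\lambda-1)/n$ in modulus. Such replicas contribute at most $2n^2e^{-cN/n^2}N^Ke^{nLP}\le\lambda^{-K}$, because $n^3P=o(N)$.

Now fix replicas with $\|Q\|\le\lambda$, and put $\mathcal Z=\det(I-\beta Q)^{-P/2}$. Applying (\ref{eq:dom}) to each pattern gives $\E\prod_ae^{\beta\cE(\sigma^a)/2}\le\mathcal Z$. Raising $\beta$ to $\beta\lambda$ in one replica is a rank-one change. By interlacing it multiplies this bound by at most $(1-\beta\lambda^2)^{-P/2}$. Markov's inequality then gives, for each $b$,
\begin{equation}\label{eq:trunc}
\E\,\mathbf 1\{\cE(\sigma^b)>LP\}\prod_ae^{\beta\cE(\sigma^a)/2}\le e^{-2P}\mathcal Z .
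\end{equation}
We remove the truncations by (\ref{eq:trunc}), and then use (\ref{eq:identity}), (\ref{eq:dual}) and Lemma~\ref{lem:dual}. The contribution of these replicas is at most
\[
(\lambda^{-K}+nN^Ke^{-2P})\,(1-\beta)^{nP/2}\mathcal Z\le2\lambda^{-K}\exp\big(CP\|Q-I\|_F^2\big),
\]
where we used $\tr(Q-I)=0$ and $\|Q\|\le\lambda$. By convexity, the average of the last exponential over all replicas is at most $\E\exp(CPn^2Q_{12}^2)$. This is at most $2$ by (\ref{eq:dom}), since $n^2P=o(N)$. We have proved (\ref{eq:replica}).

Next we show that there is a deterministic $y\ge1/5$ with
\begin{equation}\label{eq:conc}
\|1-Y/y\|_p\le1/2\qquad(1\le p\le2rd).
\end{equation}
On $\cG$, the bounds $Z\ge1$ and (\ref{eq:dom}) give $\meanv{e^{\beta(\lambda-1)\cE/2}}\le(1-\beta\lambda^2)^{-P/2}$, and therefore
\begin{equation}\label{eq:tail}
\meanv{\mathbf 1\{\cE>LP\}}\le e^{-2P}.
\end{equation}
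The function $\log Z$ is convex in $\xi$. By (\ref{eq:subg}), its gradient $(\beta/N)\meanv{\sigma\sigma^\top}\xi$ has Frobenius norm at most $C\sqrt\alpha$ on $\cG$. The supremum $\varphi$ of its tangent planes at points of $\cG$ is thus convex, $C\sqrt\alpha$-Lipschitz, and equal to $\log Z$ on $\cG$. If $\varphi_0$ is a median of $\varphi$, Talagrand's inequality \cite{Tal} gives $\mathbb P(|\varphi-\varphi_0|>x)\le4e^{-cx^2/\alpha}$.

Put $y=(1-\beta)^{P/2}e^{\varphi_0}$. By (\ref{eq:tail}), $Y/y=e^{\varphi-\varphi_0}(1+O(e^{-2P}))$ on $\cG$. Off $\cG$ we use $0\le Y\le e^{LP}$, which gives $\|(1+Y)\mathbf 1_{\cG^c}\|_p=o(1)$ because $pP=o(N)$. In particular $\E Y\le2y+o(1)$. On the other hand, $\log\cosh x\ge x^2/2-x^4/12$ and (\ref{eq:trunc}) with $n=1$ give
\[
\E Y\ge\Big(\sqrt{1-\beta}\;\E_g\cosh^N\big(\sqrt{\beta/N}\,g\big)\Big)^P-e^{-2P}\ge(1-C/N)^P-e^{-2P}\ge\tfrac12 .
\]
So $y\ge1/5$. Since $\|1-e^{\varphi-\varphi_0}\|_p\le C\sqrt{p\alpha}=o(1)$, (\ref{eq:conc}) follows.

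Finally let $\tilde F=\prod_b(Y_{S_b}/Y)$, with $0/0=0$. Then $|F|,|\tilde F|\le1$, and $\|F-\tilde F\|_2\le e^{-P}$ by (\ref{eq:tail}) and $\mathbb P(\xi\notin\cG)\le2e^{-cN}$. Truncating the geometric series for $1/Y$, set
\[
F^*=\tilde F\,\big(1-(1-Y/y)^r\big)^{d'}=\prod_{b=1}^{d'}\Big(\frac{Y_{S_b}}y\sum_{j=0}^{r-1}(1-Y/y)^j\Big).
\]
By the binomial theorem and (\ref{eq:conc}), $\|\tilde F-F^*\|_2\le2^{d-r}$. Moreover $F^*$ is a polynomial of degree at most $rd$ in the $Y_S$, and the absolute values of its coefficients sum to at most $6^{rd}$. By (\ref{eq:replica}) and $\|R\|_2\le2$,
\[
|\E RF|\le2e^{-P}+2^{d-r+1}+5\cdot6^{rd}\lambda^{-K}\le e^{-cN^{3\kappa}} . \qedhere
\]
\end{proof}

The last ingredient bounds the coefficients of a polynomial by its size on the teacher's data.

\begin{lemma}\label{lem:coef}
Let $f=\sum_{|S|\le d}\hat f_S\prod_{(i,b)\in S}X_{ib}$. Then $\sum_S|\hat f_S|\le e^{CN^{2\kappa}}\|f\|_2$.
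\end{lemma}

\begin{proof}
Let $J=\beta G/N$. Call $(\xi,X)$ regular if $\xi\in\cG$ and all entries of $JX$ are at most $1$ in modulus. On $\cG$ the rows of $J$ have squared norm at most $\|J\|J_{ii}\le\alpha$. By (\ref{eq:subg}), regularity has probability at least $1-2e^{-cN}-2NMe^{-c/\alpha}\ge1/2$.

Let $X^S$ be $X$ with the entries in $S$ flipped. Since $J$ is positive semidefinite, $\mathbb P(X^S|\xi)\ge e^{-2|S|}\,\mathbb P(X|\xi)$ for regular pairs. Hence $\E\,\mathbf 1_{\rm regular}\,f(X^S)^2\le e^{2d}\|f\|_2^2$ for $|S|\le d$. There are at most $n_d=(NM+1)^d$ such sets, so some configuration $X_0$ satisfies $|f(X_0^S)|\le e^d\sqrt{2n_d}\,\|f\|_2$ for all of them.

Write $f$ as a multilinear polynomial in the indicators that an entry differs from that of $X_0$. Each coefficient is an alternating sum of at most $2^d$ of the values just bounded. Each monomial in the indicators has Fourier coefficients whose absolute values sum to $1$. Therefore $\sum_S|\hat f_S|\le n_d(2e)^d\sqrt{2n_d}\,\|f\|_2\le e^{CN^{2\kappa}}\|f\|_2$.
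\end{proof}

Every polynomial $f$ of degree at most $d$ in the data has the form used in Lemma~\ref{lem:coef}. Given $\xi$, the expectation of each of its monomials is a product of the kind treated in Lemma~\ref{lem:orth}. Thus $|\E fR|\le e^{CN^{2\kappa}-cN^{3\kappa}}\|f\|_2$. Combined with (\ref{eq:split}) and (\ref{eq:small}), this proves (\ref{eq:tensor}) and completes the proof of Theorem~\ref{th:hard}. \hfill$\square$

\bigskip

For a Hopfield teacher with weak Boolean patterns, any $\gamma>\gamma_c$ therefore provides enough data to learn the individual features up to $P=N^{1-\eps}$, as expected in \cite{BGST}. Polynomial time suffices up to $P=N^{1/2-\eps}$. From $P=N^{1/2+\eps}$ on, PCA still sees the span of the features, while low-degree estimators cannot isolate any of them. We have not treated $\gamma\le\gamma_c$ or the window $P=N^{1/2+o(1)}$, nor shown that the algorithm of Theorem~\ref{th:easy} can itself be written as a low-degree polynomial. Non-Gaussian hidden priors are a natural next case. They break the rotational invariance of the likelihood, so each sample should add a vertex to the graphs of Lemma~\ref{lem:graphs}. This suggests a barrier at $P^2\approx N+M$, which more data could overcome; we leave it as a conjecture.

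\end{document}
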